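# Connectivity Problems with Degree Bounds on Arbitrary Edge Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** A crossing constraint limits the number of edges that a solution may take from an arbitrary given set. Spanning trees and matroid bases can be approximated under any number of such constraints. For Steiner networks and arborescences, the natural linear program has a polynomial integrality gap. We give randomized polynomial-time algorithms that get around this gap. Let n be the size of the graph or ground set and m the number of constraints, and assume that some solution obeys all the bounds.

- For *Steiner networks* with edge- or element-connectivity requirements at most r, we meet every requirement at O(log n log 2r) times the optimal cost. The bounds are exceeded by a factor O(log⁸n log²(mn)), however large r is.
- The same guarantee, with k in place of r, holds for *k-vertex-connected spanning subgraphs* of directed and undirected graphs.
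- For *common bases of two matroids*, including arborescences and bipartite perfect matchings, we pay at most the optimal cost and exceed the bounds by a factor O(log⁸n log(mn)).

## 1 Introduction

Iterative relaxation handles bounds on vertex degrees in many network design problems, including Steiner networks [Jai01, LNSS07]. Bansal, Khandekar, Könemann, Nagarajan and Peis [BKK+13] asked how much of this theory survives two changes. One is to place the bounds on arbitrary edge sets. The other is to replace spanning trees by richer structures.

For spanning trees, dependent rounding handles arbitrary sets with logarithmic violation [CVZ10]. Making both changes together is harder, and a single path shows why. Join s to t by q disjoint paths of q edges each, and allow one edge from each path. The flow that puts 1/q on every edge obeys these bounds, but every path violates one by the factor q. Gaps of this order appear in [KZ18].

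This paper shows that paths are the only obstacle for several central connectivity problems, up to polylogarithmic factors. We reduce these problems to finding paths under crossing constraints, and we solve the path problem through a stronger linear program.

## 2 Results, techniques and previous work

An instance has a ground set E, integer costs c, and vectors a¹, …, aᵐ ∈ ℚ₊^E. The *load* of X ⊆ E is maxᵢ aⁱ(X). A bound |X ∩ Eᵢ| ≤ bᵢ is the case aⁱ = χ(Eᵢ)/bᵢ. Elements that violate a bound on their own are deleted.

We assume throughout that a solution of load at most 1 exists, and write OPT for the least cost of such a solution. We let n denote |V| + |E| for graphs and |E| for matroids. All algorithms are randomized, run in polynomial time, and succeed with high probability.

### 2.1 Crossing Steiner networks and vertex connectivity

We are given an undirected graph with nonnegative costs, terminals T ⊆ V, and requirements r_{st} ≤ r for s, t ∈ T. A *Steiner network* contains, for each pair, r_{st} paths from s to t that share no edge and no non-terminal. Taking T = V, with requirement zero at the optional vertices, gives the usual edge-connectivity problem.

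**Theorem 1.** *One can find a Steiner network of cost O(log n log 2r)·OPT and load O(log⁸n log²(mn)).*

**Theorem 2.** *In a simple directed or undirected graph with nonnegative costs, and for any k, one can find a k-vertex-connected spanning subgraph of cost O(log n log 2k)·OPT and load O(log⁸n log²(mn)).*

Rescaling the bounds gives polylogarithmic approximations for the min-max versions with m cost functions.

The closest earlier result is that of Taziki and Vakilian [TV26], who obtain the ratio O(log k log m) for min-max k-edge-connected *spanning* subgraphs. Our ratio is worse in that case. With optional vertices, the problem contains min-max shortest path. For that problem, the best polynomial-time ratio we know in the literature is O(√(n log m / log log m)) [KZ18]. Li, Xu and Zhang [LXZ24] obtain O(log n log m) in quasi-polynomial time; see also [MOT24]. A ratio of log^{1−ε} m is impossible unless NP has quasi-polynomial algorithms [KZ09].

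We raise the connectivity one unit at a time, as in [GGP+94], and treat one minimal deficient set at a time, as in [KN05, FL12, Nut12]. One exponential potential, in the style of [AAF+97], is shared by all the steps. This keeps the load from growing with the number of augmentations.

The cost factor in Theorem 1 falls short of Jain's factor 2 for the unconstrained problem. We do not obtain constant cost together with polylogarithmic load for all r.

### 2.2 Crossing arborescences and matroid intersection

Bansal et al. prove a (2, 2b + Δ − 1) guarantee for covering two supermodular functions, where each element lies in at most Δ constrained sets. An early version of their paper applied it to arborescences, and later versions withdraw that application.

No such guarantee holds against the natural linear program. Direct the example of Section 1 from s to t, and add unconstrained arcs from t to all inner vertices. Here Δ = 1 and an average of q arborescences obeys the bounds, yet every arborescence rooted at s has load q.

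The rounding of [CVZ11] gives concentration for common independent sets, but it need not return a base. We obtain bases and lose nothing in cost.

**Theorem 3.** *Given two matroids by independence oracles, and costs of any sign, one can find a common base of cost at most OPT and load O(log⁸n log(mn)).*

The proof, in Appendix B, is a local search in the exchange graph.

### 2.3 Rounding flows into paths

Let x be a unit s–t flow in an acyclic digraph (V, A), positive on every arc. For v ∈ C ⊆ V, let ∂_C(v) be the flow on arcs between v and V∖C in both directions, plus 1 if v ∈ {s, t}. Let A(C) be the set of arcs inside C, and put

$$\partial(C)=\sum_{v\in C}\partial_C(v),\qquad a[C]=\sum_{e\in A(C)}a_ex_e .$$

Call a ∈ [0,1]^A *admissible* if a[C] ≤ ∂(C) for every C ⊆ V. For large q, the example of Section 1 fails this test on the interior of each path.

**Theorem 4.** *For every N ≥ 2 there is λ = Θ(log⁻⁸N), λ ≤ 1/100, with the following property. If |V| ≤ N, there is a random s–t path P with Pr[e ∈ P] = x_e for all e, such that every admissible a satisfies*

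$$\mathbb E\,e^{\lambda a(P)}\le 1+48\lambda\,a[V].$$

*The path can be sampled, up to exponentially small error, in expected time polynomial in N, the input size and 1/minₑ xₑ.*

The proof uses a hierarchy of clusters like Räcke's [Räc02], and builds shortcuts in each cluster by a cut-matching game [KRV09, OSVV08]. Using flow paths to speed up a random walk is the idea behind lifted Markov chains [CLP99].

The other theorems use Theorem 4 only through the following consequence.

**Theorem 5.** *Take an acyclic digraph with at most N vertices and M arcs, arc loads, arc prices p of any sign, weights w ∈ ℚ₊ᵐ, a number θ, and ε ∈ (0,1]. Suppose that some s–t path P\* of load at most 1 satisfies p(P\*) + 48λ Σᵢ wᵢaⁱ(P\*) ≤ θ. Then, in time polynomial in N, the input size and 1/ε, one can find an s–t path P of load at most λ⁻¹ ln(8mMN/ε) with*

$$p(P)+\sum_i w_i\big(e^{\lambda a^i(P)}-1\big)\le\theta+\varepsilon\|w\|_1 .$$

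Both theorems are proved in Appendix A. Throughout, exponentials are computed to polynomially many bits, which affects only the constants.

## 3 Crossing Steiner networks and vertex connectivity

### 3.1 A potential shared by all steps

Fix an optimal solution O and a guess Γ ≥ OPT. We build a solution J from the empty set. Each step adds a set of load at most α, where α = O(log⁸n log(mn)). Before each step, define

$$\Phi_i=e^{a^i(J)/\alpha},\qquad \Phi=\sum_i\Phi_i,\qquad p=\frac c\Gamma+\sum_i\frac{\Phi_i}{\Phi}\,a^i .$$

The prices p are nonnegative, and p(O) ≤ 2.

**Lemma 1.** *Suppose the set added in step t has price at most β_t, and let β = Σ β_t. Then the final J has cost at most βΓ and load at most α ln m + 2β.*

*Proof.* The cost bound is immediate. Since eʸ − 1 ≤ 2y on [0,1], step t multiplies Φ by at most 1 + 2β_t/α. Hence Φ ≤ m e^{2β/α} at the end. ∎

We try powers of two for Γ and keep the first run in which every step meets its price bound. Then Γ ≤ 2·OPT. The case OPT = 0 is covered by an initial run on the edges of cost zero.

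### 3.2 Proof of Theorem 1

A *biset* is a pair S = (S°, S⁺) with S° ⊆ S⁺ ⊆ V and no terminal in S⁺∖S°. Inclusion, union and intersection act on both coordinates, and

S∖U = (S°∖U⁺, S⁺∖U°).

An edge *covers* S if it joins S° to V∖S⁺. Let δ_J(S) be the set of edges of J that cover S. The *deficiency* of S is

$$f(S)=\max\{r_{st}: s\in S^\circ,\ t\notin S^+\}-|S^+\setminus S^\circ|-|\delta_J(S)|,$$

where an empty maximum is 0. By Menger's theorem, J is a Steiner network exactly when f ≤ 0. It is standard [FJW06] that

f(S) + f(U) ≤ max{ f(S∩U) + f(S∪U), f(S∖U) + f(U∖S) }.

Suppose d = max f is positive, and let 𝓕 be the family of maximizers. For S, U ∈ 𝓕, either S∩U and S∪U both lie in 𝓕, or S∖U and U∖S both do. Every member of 𝓕 is covered by at least d edges of O∖J.

The minimal members of 𝓕 are its *cores*; let q be their number. By minimality, a core C and a member S satisfy either C ⊆ S or C∖S = C. In particular, the sets C° are disjoint and nonempty, so q ≤ n. Let 𝓕_C consist of the members that contain C and no other core.

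**Lemma 2.** *The family 𝓕_C is closed under union and intersection. If S ∈ 𝓕_C and U ∈ 𝓕_{C′} with C′ ≠ C, then U∖S ∈ 𝓕_{C′}.*

*Proof.* If S, U ∈ 𝓕_C, then S∖U contains no core, so S∩U and S∪U lie in 𝓕. Any other core has its inner part disjoint from S⁺ ∪ U⁺. This proves the first claim.

In the second case, S∩U contains no core, so U∖S ∈ 𝓕. The only core it can contain is C′. ∎

**Covering 𝓕_C by a path.** Let M_C be the largest member of 𝓕_C. For v ∈ M_C⁺, let S_C(v) be the smallest member whose outer part contains v. Introduce a start node o with S_C(o) = C.

Define a digraph D_C on V ∪ {o}. For v ∈ M_C⁺ ∪ {o} and each edge uv′ ∉ J with u ∈ S_C(v)°, it has an arc v → v′ labelled uv′. The vertices outside M_C⁺ are its *sinks*.

These objects are computable by maximum flows. Indeed, 𝓕 consists of the minimum element cuts of the ordered pairs with deficiency d. For each such pair, the residual graph gives the smallest minimum cut containing a prescribed biset, if there is one.

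**Lemma 3.** *The labels of a walk from o to a sink cover 𝓕_C. Conversely, any edge set that covers 𝓕_C contains the labels of such a walk. Every walk from o to a sink can be shortened to one with distinct labels.*

*Proof.* Given S ∈ 𝓕_C, take the first arc v → v′ of the walk with v′ ∉ S⁺. Then S_C(v) ⊆ S, so the label of this arc covers S.

Suppose that no sink is reachable with labels from X. The union of S_C(v) over all reachable v then lies in 𝓕_C and is not covered by X.

Finally, remove repeated nodes from the walk. If an arc v → v′ labelled uv′ is later followed by an arc into u, then u is not a sink and S_C(u) ⊆ S_C(v). The arc leaving u can therefore be taken directly from v. Repeating this removes all repeated labels. ∎

**Lemma 4.** *For some core C, the digraph D_C has a path from o to a sink whose labels are distinct, lie in O, and have total price at most 4p(O)/(qd).*

*Proof.* Keep only arcs labelled by O∖J, with lengths p. Let ρ be the least distance from o to a sink over all cores. It is finite by Lemma 3. For τ < ρ, let B_C(τ) ∈ 𝓕_C be the union of S_C(v) over the nodes v at distance at most τ in D_C.

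We claim that for τ < ρ/2 the sets B_C(τ)° are disjoint. Suppose u lies in those of both C and C′, as witnessed by paths P and P′ of length at most τ.

Let S ∈ 𝓕_C be a biset not covered by P. Then every node of P after o lies in S⁺, so u ∈ S°. By Lemma 2, U = M_{C′}∖S belongs to 𝓕_{C′}, and u ∉ U⁺. Hence P′ must leave U⁺. Its first node outside U⁺ is not a sink, so it lies in S°. The label of the arc into that node has its other end in U° ⊆ V∖S⁺. Thus P′ covers S.

So P and P′ together cover 𝓕_C at price less than ρ. This contradicts Lemma 3 and proves the claim.

Now consider an edge e = uv of O∖J, and suppose u enters B_C(τ)° at τ = τ₀. Then v has distance at most τ₀ + p_e. So e covers B_C(τ), with u on the inside, only during an interval of length at most p_e. For τ < ρ/2, each end of e is inside the ball of at most one core. Each of the q balls is covered by at least d edges, so integrating over τ ∈ [0, ρ/2) gives qdρ/2 ≤ 2p(O). ∎

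**The algorithm.** In each step, form the union of the digraphs D_C with a common source and a common sink. Make it acyclic by recording the number of arcs used. This takes O(n³) vertices. Give each arc the price and loads of its label.

The path of Lemma 4 has load at most 1 and price at most 8/(qd). Theorem 5, with w = 0 and ε = 1, therefore returns a walk of load at most α and price at most 8/(qd). Add its labels to J.

If the maximum deficiency is still d, the new family lies in 𝓕∖𝓕_C. Each new core then contains an old core other than C, so q decreases. Thus no pair (d, q) occurs twice, and

$$\beta\le\sum_{d\le r}\sum_{q\le n}\frac8{qd}=O(\log n\log 2r).$$

Lemma 1 completes the proof. ∎

### 3.3 Proof of Theorem 2

It suffices to treat digraphs. An undirected edge can be replaced by two opposite arcs, each with the same cost and half the load, at a loss of a factor 2.

We use two known facts about a root z and the requirement of j internally disjoint paths from z to every other vertex. The linear program given by Menger's inequalities and 0 ≤ x ≤ 1 is integral [FT89]. The minimal solutions are the common bases of two matroids with polynomial-time oracles [Fra09].

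The augmentation follows [KN05, FL12]. Suppose J is ℓ-connected with ℓ < k. A *fragment* is a nonempty set of at most (|V| − ℓ)/2 vertices with exactly ℓ out-neighbours outside it.

The number of out-neighbours is submodular. If two fragments meet, their union and intersection each have at least ℓ out-neighbours, so their intersection is a fragment. Thus the minimal fragments, again called cores, are disjoint. Let q be their number. For a core C, let H_C be the union of the fragments that contain C and no other core. The sets H_C are disjoint for the same reason.

For each C, pick z ∈ C and ask for ℓ + 1 internally disjoint paths from z to every other vertex. Arcs outside J with tail in H_C keep their prices and loads. All other arcs get price and load zero.

A fractional solution puts 1 on the latter arcs and 1/(k − ℓ) on the remaining arcs of O. This is feasible because J misses each Menger inequality by at most one, and O∖J has at least k − ℓ arcs in every inequality that J misses. By integrality, there is a solution in the same support of no greater price. Its load is at most 1. Since the sets H_C are disjoint, its price is at most 2/(q(k − ℓ)) for some C.

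Apply Theorem 3 for each core, take the cheapest answer, and add its arcs with tail in H_C. This destroys every fragment whose only core is C, so q decreases.

When no fragment remains, repeat with all arcs reversed. A separation of order ℓ has a side with at most (|V| − ℓ)/2 vertices, so J is now (ℓ + 1)-connected. The prices sum to O(log n log 2k), and Lemma 1 applies. ∎

## A Rounding flows into paths

We first prove Theorem 4. Discard isolated vertices, so that every vertex lies on an s–t path. Write div f(v) for the net outflow of an arc vector f at v.

### A.1 Path measures and splicing

A *path measure* T gives nonnegative weights to directed paths with at least one arc. Its *flow* is Σ T(P)χ(P). Let u_P and v_P be the first and last vertices of P. For a load vector a and a function ψ on the vertices, define

$$Q_T^{\,\xi}(\psi)=\sum_PT(P)\Big(\psi(u_P)^2+\psi(v_P)^2-2\psi(u_P)\psi(v_P)\,e^{\xi a(P)}\Big).$$

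At ξ = 0 this is the energy 𝓔_T(ψ) = Σ T(P)(ψ(u_P) − ψ(v_P))². For ψ ≥ 0, the form is concave and nonincreasing in ξ. Hence

$$Q_T^{(1-\eta)\xi}(\psi)\ge(1-\eta)\,Q_T^{\,\xi}(\psi)+\eta\,\mathcal E_T(\psi)\qquad(0\le\eta\le1).\tag{1}$$

The next lemma adapts vertex elimination for Eulerian Laplacians (compare [CKK+18]) to this form.

**Lemma 5 (splicing).** *Let S be a path measure with flow f. Let b⁺, b⁻ ≥ 0 satisfy b⁺ − b⁻ = div f. One can construct a path measure T with flow f in which weight at most b⁺(v) starts at v and weight at most b⁻(v) ends at v. Moreover, for every a, ξ and ψ ≥ 0 there is ζ ≥ 0 with*

$$Q_T^{\,\xi}(\psi)\ge Q_S^{\,\xi}(\zeta)+\sum_v\big(b^+(v)+b^-(v)\big)\big(\psi(v)-\zeta(v)\big)^2 .$$

*Proof.* Give each vertex v an outer copy v̂. Add links v̂ → v and v → v̂ of load zero, with weights b⁺(v) and b⁻(v). At each original vertex, the weight ending there now equals the weight starting there.

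Eliminate the original vertices one at a time. If v has throughput d > 0, replace the paths ending and starting at v by all concatenations PP′, with weights S(P)S(P′)/d. By acyclicity, no path both starts and ends at v. The flow and the endpoint weights at other vertices are preserved. At the end, identify v̂ with v and discard paths with no arc of the graph. Such paths contribute zero to Q.

Fix nonnegative values on the vertices that remain after v is eliminated. Let X be the sum, over paths P ending at v, of S(P)e^{ξa(P)} times the value at the other end. Define Y likewise for paths starting at v.

If v has value y, the elimination replaces the terms 2dy² − 2y(X + Y) by −2XY/d. For y = (X + Y)/(2d), the former equal −(X + Y)²/(2d) ≤ −2XY/d. So Q does not decrease.

Put ψ on the outer copies and define ζ by these choices, in reverse order of elimination. Use y = 0 when d = 0. ∎

### A.2 The hierarchy

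Set h = ⌈log₂N⌉ + 1, φ = 1/(32h²) and η = 1/(4h).

A *hierarchy* is a sequence of partitions 𝒫₀, …, 𝒫_h of V, each refining the next, with 𝒫_h = {V}. For j < h, we require that {s} ∈ 𝒫_j and that each part of 𝒫_j has at most 2ʲ vertices. Initially, all levels below h consist of singletons.

A *cluster* is a part together with its level. For a cluster C of positive level, put w_C(v) = ∂_D(v), where D is the child of C containing v. Then w_C ≥ ∂_C. Let ψ_C be the w_C-weighted mean of ψ, and put

$$\operatorname{Var}_C(\psi)=\sum_{v\in C}w_C(v)\,(\psi(v)-\psi_C)^2 .$$

For a cluster {v} of level zero, the mean is ψ(v) and the variance is zero.

A set U ⊂ C is a *sparse cut* if the total flow κ on arcs between U and C∖U is less than φ·min{w_C(U), w_C(C∖U)}.

**Lemma 6.** *There is a rule for changing the hierarchy, given a sparse cut, that can be applied only O(h²N/minₑ xₑ) times.*

*Proof.* Consider the potential

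$$\Pi=\sum_{j<h}\ \sum_{D\in\mathcal P_j}\partial(D)\,(h+\log_2|D|)\le4h^2N .$$

Let C have level j. If j < h, take U to be the smaller side. If j = h, take the side without s. Put ω = w_C(U). Splitting the parts of one level along U raises Π by at most 4hκ. Doing so on all the relevant levels raises it by at most ω/8.

Suppose ∂_C(U) ≥ ω/4. Then j < h, because at the top level ∂_V(U) ≤ κ. Split levels 0 through j along U. Since |U| ≤ |C|/2, the multiplier of ∂_C(U) at level j falls by at least one. So Π falls by at least ω/8.

Otherwise, split levels 0 through j − 1 along U, and merge the parts of level j − 1 inside U. The size bound is preserved. These parts contributed at least hω, and U contributes at most 2h(ω/4 + κ). Again Π falls by at least ω/8.

In both cases ω ≥ minₑ xₑ. ∎

Whenever the construction below finds a sparse cut, we apply this rule and restart.

### A.3 Building shortcuts

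Working upward, we construct for each cluster C of positive level a path measure T_C with two properties:

- **(P1)** Its flow is x restricted to A(C).
- **(P2)** 𝓔_{T_C}(ψ) ≥ γ Var_C(ψ) for all real ψ, where γ = Θ(h⁻⁵) and γ ≤ 1.

Let R be the sum of T_D over the proper descendants D of C of positive level. Its flow is at most hx.

Consider any vector f on A(C) with x/2 ≤ f ≤ 3x/2 and |div f| ≤ 2w_C. Complete ηR to a path measure S_f with flow f by adding single arcs. Let T_f be the result of Lemma 5 with b^± = w_C ± (div f)/2. Its total endpoint weight at v is at most 2w_C(v). The measure T_C will be an average of such measures T_f.

**Lemma 7.** *Given ψ, one can find either a sparse cut of C, or a vector g such that T = (T_{x+g} + T_{x−g})/2 is defined and satisfies 𝓔_T(ψ) ≥ φ² Var_C(ψ)/16.*

*Proof.* Write w = w_C. Subtract a w-weighted median from ψ to obtain z. Choose σ ∈ [−1,1]^C that equals sign z wherever z ≠ 0 and has Σ σw = 0.

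Seek g on A(C) with |g| ≤ x/2 and div g = φσw/2. By the max-flow min-cut theorem, we find either g or a sparse cut. The divergence of x on A(C) is at most ∂_C ≤ w in absolute value, so both T_{x±g} are defined.

Put F = z|z| and W = Σ wz², so that W ≥ Var_C(ψ). For a path measure with flow f, the weighted sum of F(u_P) − F(v_P) equals Σ F·div f. Subtracting these identities for x + g and x − g gives

$$\varphi W\le2\sum_PT(P)\,|F(u_P)-F(v_P)| .$$

Now |F(u) − F(v)| ≤ |z(u) − z(v)|(|z(u)| + |z(v)|). By Cauchy–Schwarz and the bound on endpoint weights, the right side is at most 4√(𝓔_T(ψ)·W). ∎

**Achieving (P2).** Work on the support of w = w_C. If it is a single vertex, take T_C = T_x. Otherwise we repeat Lemma 7.

Represent the measure from round k by the symmetric matrix L_k with yᵀL_k y = 𝓔(y/√w). Then 0 ⪯ L_k ⪯ 4I and L_k√w = 0. On the subspace orthogonal to √w, let

$$X_k=\exp\Big(-\tfrac14\sum_{l<k}L_l\Big),$$

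and extend it by zero on √w.

In round k, apply X_k^{1/2} to a random sign vector to get y, and set ψ = y/√w. Then Var_C(ψ) = ‖y‖² has mean Tr X_k and second moment at most 3(Tr X_k)². By the Paley–Zygmund and Hoeffding inequalities, the following both hold with probability at least 1/24:

- Var_C(ψ) ≥ (Tr X_k)/2;
- every (ψ(u) − ψ(v))² is at most O(h) times its expectation.

Resample until they hold, and apply Lemma 7 to ψ.

The trace Tr(X_kL_k) is the weighted sum of these expectations over the paths found. It is therefore at least Ω(φ²/h)·Tr X_k. Define γ so that this bound reads 4γ Tr X_k. The Golden–Thompson inequality, with e^{−L/4} ⪯ I − L/8, gives

Tr X_{k+1} ≤ (1 − γ/2) Tr X_k.

After K = ⌈4 ln N/γ⌉ rounds, the trace is at most e^{−γK/4}. Hence Σ L_k ⪰ γK·I on the subspace. The average of the K measures satisfies (P1) and (P2), and we take it as T_C.

### A.4 Bounding the exponential moment

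The construction did not use a. Now fix an admissible a, and put

$$\Lambda=\frac{\gamma\eta^2}{144h},\qquad \xi_j=(1-\eta)^{2j}\Lambda,\qquad \lambda=\Lambda/4 .$$

Note that ξ_h ≥ Λ/2.

**Lemma 8.** *For every cluster C of level j ≥ 1 and every ψ ≥ 0,*

$$Q_{T_C}^{\,\xi_j}(\psi)\ge-24\Lambda\,a[C]\,\psi_C^2 .$$

*Proof.* We use induction on j. Let ξ = (1 − η)ξ_{j−1}. Fix one of the measures T_f averaged in T_C, and take ζ from Lemma 5. Below, D ranges over the proper descendants of C.

Assign half of a_e x_e to each end of each arc e ∈ A(C), and call the resulting vertex measure ν. Then ν(C) = a[C]. Admissibility gives a[D] ≤ ν(D) ≤ (3/2)∂(D). For k < j, put

$$Y_k=\sum_{D\text{ of level }k}\nu(D)\,\zeta_D^2 .$$

A single arc in S_f has weight at most 3x_e/2, and e^{ξa_e} − 1 ≤ 2Λa_e. So the single arcs contribute at least −6ΛY₀ to Q. Applying (1) and the induction hypothesis to the measures in ηR, we get

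$$Q_{S_f}^{\,\xi}(\zeta)\ \ge\ \eta^2\mathcal E_R(\zeta)-6\Lambda Y_0-24\eta\Lambda\sum_{k=1}^{j-1}Y_k\ \ge\ \eta^2\mathcal E_R(\zeta)-12\Lambda\max_kY_k .\tag{2}$$

Let m_D be the mean of ζ on the parent of D, except that m_D = ψ_C when the parent is C. Put Z = Σ_D ∂(D)(ζ_D − m_D)². Each difference ζ_D − ψ_C telescopes into at most h terms of this kind. By Cauchy–Schwarz,

$$Y_k\le2a[C]\,\psi_C^2+3hZ .\tag{3}$$

For v ∈ D we have (ζ_D − m_D)² ≤ 2(ζ(v) − ζ_D)² + 2(ζ(v) − m_D)². Multiply by ∂_D(v) and sum over v and D. This gives

$$Z\le4\sum_D\operatorname{Var}_D(\zeta)+2\sum_vw_C(v)\,(\zeta(v)-\psi_C)^2 .$$

By (P2), it follows that

$$Z\le\frac4\gamma\,\mathcal E_R(\zeta)+4\sum_vw_C(v)\,(\zeta(v)-\psi(v))^2+4\operatorname{Var}_C(\psi).\tag{4}$$

Substitute (3) and (4) into (2), noting that 144Λh = γη². The terms in 𝓔_R cancel. The middle term of (4) is absorbed by the term 2Σ w_C(ψ − ζ)² from Lemma 5. What remains is

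$$Q_{T_f}^{\,\xi}(\psi)\ge-24\Lambda\,a[C]\,\psi_C^2-\gamma\eta^2\operatorname{Var}_C(\psi).$$

This inequality passes to the average T_C. Apply (1) once more to go from ξ to ξ_j. By (P2) we gain ηγ Var_C(ψ), which covers the last term. ∎

**Proof of Theorem 4.** Splice T_V with b⁺ = χ({s}) and b⁻ = χ({t}). The result is a distribution on s–t paths with flow x.

Take ψ = 1 in Lemma 5. Since λ ≤ ξ_h/2, we may combine (1), Lemma 8 and (P2). Using w_V(s) ≥ 1, we obtain

$$2-2\,\mathbb Ee^{\lambda a(P)}\ge-12\Lambda\,a[V]\,\zeta_V^2+\frac\gamma2(\zeta(s)-\zeta_V)^2+(1-\zeta(s))^2 .$$

We have ζ_V² ≤ 2 + 4(ζ(s) − ζ_V)² + 4(1 − ζ(s))². Also a[V] ≤ ∂(V) = 2 and 96Λ ≤ γ/2. So the right side is at least −24Λa[V], which is the claimed bound.

For the running time, store for each intermediate measure only its total weight between each pair of endpoints. There are polynomially many such entries, and each is a nonnegative combination of earlier entries and their products. The entries determine the matrices L_k. A path is sampled by expanding an entry recursively, choosing each term in proportion to its weight. The recurrences involve no subtraction, so polynomial precision gives exponentially small relative error. Lemma 6 bounds the number of restarts. ∎

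### A.5 Proof of Theorem 5

Delete arcs of load greater than 1, and let p̂ = p + 48λ Σ wᵢaⁱ. Consider the unit s–t flows x that satisfy

$$\hat p\cdot x\le\theta,\qquad a^i[C]\le\tfrac12\,\partial(C)\quad\text{for all }i\text{ and }C\subseteq V .$$

The path P\* is feasible, because ∂(C) ≥ 2 whenever it meets C. The constraints are linear in x and can be separated by submodular minimization.

Repeatedly delete any arc e for which the maximum of x_e is less than 1. The arcs of P\* survive. Averaging the maximizers then gives a feasible x° with x°_e ≥ 1/M on every remaining arc.

Let P₀ be a path of least price in the remaining graph, and let p₀ ≤ θ be its price. Put

δ = ε/(2MN) and x = (1 − δ)x° + δχ(P₀).

Since χ(P₀) ≤ Mx° and δM ≤ 1 − δ, every aⁱ is admissible for x. Sample P by Theorem 4, and let F(P) be the left side of the inequality we want. Then F(P) ≥ p₀ and 𝔼F(P) ≤ p̂·x. Since aⁱ(P₀) ≤ N, it follows that

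$$\mathbb E[F(P)-p_0]\le(1-\delta)\,(\theta+\varepsilon\|w\|_1-p_0).$$

By Markov's inequality, F(P) ≤ θ + ε‖w‖₁ with probability at least δ.

Also 𝔼e^{λaⁱ(P)} ≤ 2 for each i. So the load exceeds λ⁻¹ ln(4m/δ) with probability at most δ/2. Each sample therefore succeeds with probability at least δ/2, and we repeat. ∎

## B Crossing matroid intersection at optimal cost

We prove Theorem 3. Let B\* be an optimal common base of load at most 1, and fix an integer Γ ≥ c(B\*). Take λ from Theorem 4 with N = O(n³). For μ ≥ 0, define

$$\Phi(X)=\sum_ie^{\lambda a^i(X)},\qquad \Psi(B)=\Phi(B)+\mu\,(c(B)-\Gamma).$$

The *exchange graph* of a common base B has vertex set E. For y ∈ B and z ∉ B, it has the arc y → z if B − y + z is a base of the first matroid, and the arc z → y if it is a base of the second. We use two standard facts [Sch03, Chapters 39 and 41].

- For any common base B′, the set B △ B′ splits into disjoint directed cycles.
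- For any lengths ℓ on E, the base B minimizes ℓ(B △ B′) over common bases B′ exactly when no directed cycle has negative length.

**Lemma 9.** *Suppose μ(c(B) − Γ) ≥ 0 and Ψ(B) ≥ 4m. Then one can find a common base B′ with Ψ(B′) ≤ (1 − 1/(2n²))Ψ(B), such that B′∖B has load O(λ⁻¹ log(mn)).*

*Proof.* Write Φ = Φ(B), Ψ = Ψ(B) and wᵢ = e^{λaⁱ(B)}. Then ‖w‖₁ = Φ ≤ Ψ.

Insert the elements of B in any order, and let g_y be the increase of Φ when y is inserted. Then g(B) = Φ − m. Since Φ is supermodular, every R ⊆ B satisfies

$$g(R)\le\Phi(B)-\Phi(B\setminus R)\le\lambda\sum_iw_i\,a^i(R).\tag{5}$$

Put π_y = −μc_y − g_y for y ∈ B, and π_z = μc_z for z ∉ B. For a multiset W, let W⁺ be its part outside B, and define

$$F(W)=\pi(W)+\sum_iw_i\big(e^{\lambda a^i(W^+)}-1\big).$$

By supermodularity and (5), every common base B′ satisfies

$$\Psi(B')-\Psi\le F(B\triangle B').\tag{6}$$

*Finding a closed walk.* Applying (5) to B ∩ B\* gives g(B∖B\*) ≥ (1 − λ)Φ − m. Therefore

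$$\pi(B\triangle B^*)+48\lambda\sum_iw_i\,a^i(B^*\setminus B)\le-\mu(c(B)-\Gamma)+m-(1-49\lambda)\Phi\le-\Psi/4 .$$

The set B △ B\* splits into at most n/2 cycles. One of them contributes at most θ = −Ψ/(2n) to the left side. Its part outside B has load at most 1.

Encode the closed walks of length at most n as s–t paths in an acyclic graph, by recording the starting element, the current element and the number of steps. An arc entering the element e has price π_e, and it carries the loads of e if e ∉ B.

Theorem 5 with ε = 1/(4n) returns a closed walk W with |W| ≤ n and F(W) ≤ −Ψ/(4n). The load of W⁺ is O(λ⁻¹ log(mn)).

*Extracting an exchange.* The walk W need not be a valid exchange. Set κᵢ = wᵢ(e^{λaⁱ(W⁺)} − 1)/aⁱ(W⁺), or κᵢ = 0 if the denominator vanishes. Define lengths by

ℓ_y = π_y for y ∈ B, and ℓ_z = π_z + Σᵢ κᵢaⁱ_z for z ∉ B.

Then ℓ(W) = F(W). By convexity, F(X) ≤ ℓ(X) for every set X of elements of W.

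Use weighted matroid intersection to minimize ℓ(B △ B′) over the common bases that agree with B outside W. Let −D be the minimum. This is a problem on two minors, whose exchange graph is the subgraph induced by the elements of W.

Every nontrivial exchange has at least two elements. So B becomes optimal if D/2 is added to every length. There is then no negative cycle, which gives ℓ(W) + |W|D/2 ≥ 0. Hence D ≥ Ψ/(2n²), and (6) finishes the proof. ∎

**Proof of Theorem 3.** Start with any common base, for which Φ ≤ m eⁿ. Apply Lemma 9 with μ = 0 until Φ < 4m.

While c(B) > Γ, run the following phase. Fix μ = 8m/(c(B) − Γ), so that Ψ < 12m. Apply Lemma 9 until c(B) ≤ Γ or Ψ < 4m. This takes O(n²) steps.

If a phase ends with c(B) > Γ, then again Φ < 4m, and c(B) − Γ has at least halved. Costs are integers, so after polynomially many phases c(B) ≤ Γ.

If no phase was needed, the final base has Φ < 4m. Otherwise Φ < 12m held before the last step, and that step added load O(λ⁻¹ log(mn)). In both cases the load is O(log⁸n log(mn)).

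The procedure succeeds for every Γ ≥ OPT, and its output can be checked. Binary search on Γ, with a polynomial time limit on each run, therefore returns a common base of cost at most OPT. ∎
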